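# Minimax Label Requirements for Semi-supervised EHR Phenotyping with a Leaky Surrogate

Claude

*Autonomous unpublished manuscript*

## Abstract

Phenotyping algorithms for electronic health records (EHR) are trained on a few chart-reviewed labels $Y$ and many records that contain only features $X$ and a surrogate $S$. The prior adaptive semi-supervised (PASS) method of Zhang et al. (2020) starts from the premise that $S$ is independent of $X$ given $Y$, and uses labels to correct departures from it. We ask how many labels this correction needs when the errors of the surrogate depend, in an arbitrary way, on $k\ge1$ unknown "leaking" features. We assume a logistic model for $Y$ given $(S,X)$ with at most $s>k$ nonzero coefficients among $p$, Gaussian features with unknown well-conditioned covariance, a bounded surrogate, and signals of constant order. With $n$ labeled and $N\ge n$ unlabeled records, and $d=k\log(ep/k)$, the minimax squared error is of order

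$$
\frac{s\log(ep/s)}{N}+\min\Big\{\frac dn,\frac1{\log(e+N/d)}\Big\}+\min\Big\{\frac kn,\frac1{\sqrt n}\Big\},
$$

truncated at one. A variant of PASS is optimal when the leaks are few. When they are many, the label requirement stops growing with $k$ and $p$: given $N\gg s\log(ep/s)$, any diverging number of labels gives consistency. The last term persists for every finite $N$, even in submodels identified without labels. If the feature density is only known to be within a factor of two of the Gaussian density, one leak brings back the supervised lower bound.

## 1 Introduction

Studies based on EHR need to know which patients have a disease, and a reliable answer requires chart review. A typical training set therefore has a few hundred labels. A surrogate such as the number of diagnostic codes is available for every patient, and it is natural to let it do most of the work.

Several methods do so under the assumption $S\perp X\mid Y$ (Halpern et al., 2016; Hong et al., 2019). Zhang et al. (2020) noted that, for an elliptical design, this assumption makes the least squares slope $\alpha^*$ of $S$ on $X$ proportional to the logistic coefficient $\beta_0$. Their PASS estimator shrinks towards the line through an estimate of $\alpha^*$ and lets the labels fit a correction. They prove an oracle inequality in terms of the size of that correction.

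In practice the assumption tends to fail through particular features. Whether a code is recorded may depend on healthcare utilization or on a competing diagnosis, and not only on the disease. We say that such features *leak* into the surrogate. Leakage through $k$ features makes the PASS correction $k$-sparse, which suggests a cost of about $k\log p$ labels. However, PASS reduces the unlabeled data to one regression vector, and their full distribution identifies the phenotype model up to finitely many choices (Proposition 2). Are those labels needed?

Existing results do not answer this question. Transfer learning with sparse contrasts gives upper bounds of the same form (Bastani, 2021; Li et al., 2022; Tian and Feng, 2023). Lower bounds for those models use the fact that the contrast can change while the source distribution stays fixed, which is false here. Hou et al. (2023) and Xia and Wainwright (2024) learn the law of $Y$ given $(S,X)$ from the labels and then impute, whereas that law is our target. Chen et al. (2026) obtain efficiency bounds for covariate-dependent surrogates in Gaussian linear models of fixed dimension. Lewbel (2000) proves identification of binary choice models whose misclassification rates are unknown functions of covariates. Im and Grigas (2023) show that noisy labels alone are insufficient under unrestricted instance-dependent noise.

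In this paper we determine the minimax rate for all $N\ge n\ge2$ and $1\le k<s\le p$, under assumptions (A1)–(A4) below. These require Gaussian features, a bounded surrogate that is informative on average, and some signal outside the leaking features. The rate shows that $k\log(ep/k)$ labels are not needed for consistency. The reason is geometric: the coefficient vectors compatible with the unlabeled data behave like a set of bounded Gaussian width, however many features leak. The rate also shows that the saving is expensive. To reach error $\varepsilon$ with substantially fewer than $k\log(ep/k)/\varepsilon$ labels, one needs a number of unlabeled records exponential in $1/\varepsilon$.

Three ideas in the proofs come from earlier work. Reducing a model to a short list and choosing from it with trusted labels appears in Balcan and Blum (2010) and Charikar et al. (2017). Our screening rule is a minimum distance rule in the manner of Yatracos (1985). Hiding a nuisance function behind a fine random partition goes back to Ritov and Bickel (1990) and Robins and Ritov (1997). To our knowledge, the rate, the width argument and the exact imitation of one logistic surrogate model by a mixture of others are new.

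Section 2 presents the model and the estimators. Section 3 states the rates and examines three cases, and Section 4 discusses limitations. All proofs are in the Supplementary Materials that follow.

## 2 Methodology

### 2.1 Setup

Let $Y\in\{0,1\}$, $S\in[0,1]$ and $X\in\mathbb R^p$. Write $W=(S,X^\top)^\top$ and $\vec W=(1,W^\top)^\top$. We observe $n$ independent copies of $(Y,W)$ and $N$ further independent copies of $W$, where $N\ge n\ge2$.

Let $\pi(t)=e^t/(1+e^t)$, with derivative $\dot\pi$, and let $\ell(y,t)=-yt+\log(1+e^t)$. The Euclidean norm is $\|\cdot\|$, and $\|v\|_0$ counts nonzero entries. The vector $v_J$ agrees with $v$ on $J$ and is zero elsewhere. Fix $R\ge10$. Positive constants $c,C$ depend only on $R$ and may change from line to line. For integers $1\le k<s\le p$, put

$$
D=s\log(ep/s),\qquad d=k\log(ep/k),\qquad L=\log(e+N/d).
$$

### 2.2 Model Assumptions

Let $\mathcal P$ be the class of laws of $(Y,W)$ that satisfy the following conditions.

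**(A1)** $X\sim N(0,\Sigma)$, and the eigenvalues of $\Sigma$ lie in $[1/R,R]$.

**(A2)** $\Pr(Y=1\mid W)=\pi(\vartheta_0^\top\vec W)$ with $\vartheta_0=(\zeta_0,\gamma_0,\beta_0^\top)^\top$, where $|\zeta_0|\le R$, $0\le\gamma_0\le R$, $\|\beta_0\|\le R$ and $\|\beta_0\|_0\le s$.

**(A3)** For some $J\subset\{1,\dots,p\}$ with $|J|\le k$, we have $S\perp X\mid(Y,X_J)$.

**(A4)** For this $J$, $\|\beta_{0,J^c}\|\ge1/R$ and $\mathbb E\,\Delta(X_J)\ge1/R$, where
$$
\Delta(x_J)=\mathbb E(S\mid Y=1,X_J=x_J)-\mathbb E(S\mid Y=0,X_J=x_J).
$$

Condition (A2) is the phenotype model of Zhang et al. (2020), and their prior is (A3) with $J=\emptyset$. We do not use their single index model for $S$. The set $J$, the matrix $\Sigma$ and the way in which $S$ depends on $X_J$ are all unknown. The choice $s=p$ allows a dense $\beta_0$.

Let $m(x)=\mathbb E(S\mid X=x)$ and $\alpha^*=\Sigma^{-1}\mathbb E(XS)$.

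**Proposition 1.** *Under (A1)–(A4), $0\le\Delta\le1$, and there are functions $m_0$ and $\omega$ with $|\omega|\le2R$ such that*

$$
m(x)=m_0(x_J)+\Delta(x_J)\,\pi\{\omega(x_J)+\beta_0^\top x\}. \tag{1}
$$

*Moreover, $\alpha^*_{J^c}=\kappa\beta_{0,J^c}$ for some $\kappa\in[\kappa_*,1/4]$, where $\kappa_*>0$ depends only on $R$.*

The second statement is a partial version of the proportionality result of Li and Duan (1989). It shows that $\beta_0-\alpha^*/\kappa$ is $k$-sparse, as PASS hopes. The full law of $W$ says much more.

**Proposition 2.** *Let $P,P'\in\mathcal P$ have the same law of $W$, with coefficients $\vartheta,\vartheta'$ and leak sets $J,J'$. If $\beta_j\ne0$ for some $j\notin J\cup J'$, then $\vartheta=\vartheta'$.*

Thus at most $p$ values of $\vartheta_0$ are compatible with the law of $W$. Only one remains if a relevant feature that does not leak is named.

### 2.3 Sparse and Screened Estimators

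For a closed set $\mathcal C\subset\mathbb R^p$, define

$$
\widehat\vartheta(\mathcal C)\in\arg\min\Big\{\frac1n\sum_{i=1}^n\ell(Y_i,\vartheta^\top\vec W_i):\ \|\vartheta\|\le2R,\ \beta\in\mathcal C\Big\},
$$

with value zero if the constraint set is empty. The unlabeled data are used to build $\mathcal C$.

Split them into two halves. On the first half, let $\widehat\alpha$ minimize $\sum_i(S_i-X_i^\top a)^2$ subject to $\|a\|_0\le2s$ and $\|a\|\le R$. For an index set $T$, let $U_T=\operatorname{span}\{\widehat\alpha,e_j:j\in T\}$. The $\ell_0$ version of PASS uses

$$
\mathcal C_0=\bigcup_{|T|=k}U_T=\{\rho\widehat\alpha+\delta:\rho\in\mathbb R,\ \|\delta\|_0\le k\}.
$$

A smaller set can be found when $k$ is large. By (1), a bounded shift of the non-leaking features changes $m(x)$ by at most $Ce^{-|\beta_0^\top x|}$. Hence, wherever the surrogate responds to such a shift, every plausible $\beta$ must have $|\beta^\top x|$ bounded. The surrogate responds on a set of constant probability, so the plausible vectors cannot point in many different directions.

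To turn this into a procedure, set

$$
\epsilon^2=C_1\Big(\frac DN+\frac1L\Big),\qquad \eta=\Big(\frac dN\Big)^{1/4},\qquad M=\big\lceil\exp\{c_1\min(\epsilon^{-2},\sqrt n)\}\big\rceil,
$$

where $C_1\ge1$ and $c_1>0$ are constants fixed in the proofs. Let $\mathcal A$ consist of all intersections of at most $M+1$ affine half-spaces whose normals lie in a common $U_T$ with $|T|\le(M+1)k$. Write $\widehat{\mathbb E}$ for the average over the second half of the unlabeled data. Call $P\in\mathcal P$ *retained* if

$$
\|\alpha^*(P)-\widehat\alpha\|<\epsilon
\quad\text{and}\quad
\max_{j\in\{0,1\}}\ \sup_{A\in\mathcal A}\big|(\mathbb E_P-\widehat{\mathbb E})\{S^j1_A(X)\}\big|<\eta. \tag{2}
$$

Let $\mathcal B$ be the set of slopes $\beta$ of the retained laws.

**Proposition 3.** *There are constants $\epsilon_*\in(0,1)$, $K_0$ and $C$, depending only on $R$, such that the following holds for every data set when $\epsilon\le\epsilon_*$.*

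*(a) $\mathcal B$ lies within distance $C\epsilon$ of a union $\mathcal C_1$ of at most $K_0$ subspaces of dimension at most $k+1$.*

*(b) $\mathcal B$ lies within distance $C/\sqrt{\log M}$ of a set $\mathcal C_2$ of at most $K_0M$ points.*

Our estimator is $\widehat\vartheta(\mathcal C_0)$ if $d/n\le1/L$ or $\epsilon>\epsilon_*$. Otherwise it is $\widehat\vartheta(\mathcal C_1)$ if $k\le\sqrt n$, and $\widehat\vartheta(\mathcal C_2)$ if $k>\sqrt n$.

### 2.4 Computation Details

The screening step is not computationally efficient. The fit over $\mathcal C_0$, however, has a convex substitute. Let $\widetilde\alpha$ be any estimate of $\alpha^*$ that is independent of the labeled data and has $\|\widetilde\alpha\|\le R$. For each pair $\rho,t\in n^{-1}\mathbb Z\cap[0,np]$, use half of the labels to compute

$$
\widehat\vartheta\big(\{\beta:\|\beta-\rho\widetilde\alpha\|_1\le t\}\big).
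$$

Then use the other half to compute $\widehat\vartheta(\mathcal C)$, where $\mathcal C$ is the finite set of fitted slopes. We call the result *validated PASS*. It differs from the original estimator in using a constraint instead of a penalty and in choosing $\rho$ by validation. Given $\widetilde\alpha$, it solves polynomially many convex programs and does not need to know $k$.

## 3 Theoretical Properties

### 3.1 Notations

Define the minimax risk and the rate

$$
\mathfrak R=\inf_{\widehat\vartheta}\sup_{P\in\mathcal P}\mathbb E\|\widehat\vartheta-\vartheta_0\|^2,
\qquad
r=\frac DN+\min\Big\{\frac dn,\frac1L\Big\}+\min\Big\{\frac kn,\frac1{\sqrt n}\Big\}.
$$

The excess risk is $\mathcal E(\vartheta)=\mathbb E\{\ell(Y,\vartheta^\top\vec W)-\ell(Y,\vartheta_0^\top\vec W)\}$. On the ball $\|\vartheta\|\le2R$ it is of the same order as $\|\vartheta-\vartheta_0\|^2$ (Lemma S1). The results for $\mathcal P$ therefore also describe the excess risk of estimators in that ball.

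### 3.2 Main Results

**Theorem 1.** *Under (A1)–(A4), for all $N\ge n\ge2$ and $1\le k<s\le p$,*

$$
c\min(1,r)\le\mathfrak R\le C\min(1,r).
$$

*The estimator of Section 2.3 attains the upper bound. The lower bound holds even if $\Sigma=I$, $S$ is binary, $\zeta_0$ and $\gamma_0$ are known, and the first feature is known not to leak and to have coefficient one.*

**Remark 1.** The three terms of $r$ can be read as the costs of learning $\alpha^*$, of locating the leaks, and of measuring their coefficients. By Proposition 2, the submodel in the lower bound is identified without labels. The third term arises because this identification is not uniform at any finite $N$.

**Theorem 2.** *Under (A1)–(A4), validated PASS satisfies*

$$
\mathbb E\|\widehat\vartheta-\vartheta_0\|^2\le C\Big\{\mathbb E\|\widetilde\alpha-\alpha^*\|^2+\frac{d+\log n}{n}\Big\}.
$$

*With $\widetilde\alpha=\widehat\alpha$, it attains the minimax rate whenever $dL\le n\le p$.*

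The Gaussian assumption cannot be replaced by a bound on the density ratio.

**Theorem 3.** *Let $k=1$. Replace (A1) by the condition that $X$ has a density between $\phi/2$ and $3\phi/2$, where $\phi$ is the $N(0,I)$ density, and keep (A2)–(A4). Then the minimax risk is at least $c\min(1,D/n)$ for every $N$, even if $J$ is known.*

The bound $D/n$ is the usual rate of sparse logistic regression on the labels alone.

### 3.3 Specific Cases

**Case 1 (few leaks).** If $dL\le n$, then $r\asymp D/N+d/n$. The sparse correction proposed by Zhang et al. (2020) is then optimal, and no other use of the unlabeled data improves its order.

**Case 2 (many leaks).** For every $k$,

$$
\frac DN+\frac1n\ \le\ r\ \le\ \frac DN+\frac1{\log(e+N/D)}+\frac1{\sqrt n}.
$$

Uniformly consistent estimation is therefore possible if and only if $n\to\infty$ and $N/D\to\infty$. This includes $s=p$ and $k=p-1$, where all features but one may leak. A bound of the form $D/N+d/n$ would require $n\gg p$ in that case.

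**Case 3 (unlimited unlabeled data).** As $N\to\infty$ with the other quantities fixed, $r\to\min(k/n,n^{-1/2})$. The number of labels needed for a small error $\varepsilon$ is then of order $\min(k/\varepsilon,\varepsilon^{-2})$. Reaching that error with fewer than $cd/\varepsilon$ labels requires $\log(e+N/d)\ge c/\varepsilon$.

## 4 Discussion

For Gaussian features and arbitrary leakage through $k$ of them, Theorem 1 describes the trade between labeled and unlabeled records up to constants. It supports the PASS strategy when leaks are few. It also shows that sparsity of the correction is not needed for consistency.

The results have several limitations. The constants depend on $R$, and we have not optimized them. We do not know an efficient algorithm that attains the rate in Case 2. Theorem 2 concerns validated PASS, and we make no optimality claim for the original penalized estimator.

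Finally, the lower bounds use leakage that varies rapidly with $X_J$, and strata in which the surrogate is constant. Both are allowed by (A3) and (A4). If the leakage is smooth, or if $\Delta$ is bounded below in every stratum, our upper bounds still apply but may no longer be sharp.

## Supplementary Materials

We use the following standard results (Ledoux and Talagrand, 1991; Vershynin, 2018).

- *Gaussian concentration.* A $\lambda$-Lipschitz function of a standard Gaussian vector exceeds its mean by $y$, or falls below it by $y$, each with probability at most $e^{-y^2/(2\lambda^2)}$.
- *Sudakov minoration.* Centered jointly Gaussian variables $G_1,\dots,G_M$ with mutual $L^2$ distances at least $\tau$ satisfy $\mathbb E\max_iG_i\ge c\tau\sqrt{\log M}$.
- *VC bound.* Over a class of sets of VC dimension $V$, the expected uniform deviation of an empirical measure on $N$ points is at most $C\sqrt{V/N}$.

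We also use symmetrization, the contraction principle and Bernstein's inequality.

### S1 Structure of the Model

**Proof of Proposition 1.** Let $Q_y(\cdot\mid x_J)$ be the law of $S$ given $Y=y$ and $X_J=x_J$, and let $\lambda(x)=\Pr(Y=1\mid X=x)$. By (A2) and (A3),

$$
\lambda(x)\,Q_1(dt\mid x_J)=\{1-\lambda(x)\}\,e^{\zeta_0+\gamma_0t+\beta_0^\top x}\,Q_0(dt\mid x_J). \tag{3}
$$

Integrating over $t$ gives $\lambda(x)=\pi\{\omega(x_J)+\beta_0^\top x\}$, where

$$
\omega(x_J)=\zeta_0+\log\int e^{\gamma_0t}Q_0(dt\mid x_J)\in[\zeta_0,\zeta_0+\gamma_0].
$$

Also $Q_1$ is an increasing exponential tilt of $Q_0$, so $\Delta\ge0$. This proves (1), with $m_0$ the mean of $Q_0$.

For $j\notin J$, Gaussian integration by parts in $x_j$ gives

$$
\alpha_j^*=\mathbb E\,\partial_jm(X)=\kappa\beta_{0,j},\qquad
\kappa=\mathbb E\big[\Delta(X_J)\,\dot\pi\{\omega(X_J)+\beta_0^\top X\}\big]\le\tfrac14 .
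$$

Chebyshev's inequality and (A4) give $\mathbb E[\Delta\,1\{|\beta_0^\top X|\le2R^2\}]\ge1/(2R)$. Since $\dot\pi(t)\ge e^{-|t|}/4$, it follows that $\kappa\ge\kappa_*>0$. ∎

In particular $\|\alpha^*\|_0\le2s$. Also $\|\alpha^*\|\le R$, because $\alpha^{*\top}\Sigma\alpha^*\le\mathbb ES^2\le1$.

**Proof of Proposition 2.** By (3), the law of $S$ given $X=x$ under $P$ is proportional to $(1+e^{\zeta+\gamma t+\beta^\top x})Q_0(dt\mid x_J)$. The same holds under $P'$ with primed quantities.

For almost every $x_{-j}$, these two laws agree for almost every $x_j$. Fix such an $x_{-j}$ with $\Delta(x_J)>0$. These points form a set of positive measure. Then $\gamma>0$, and the support of $Q_0(\cdot\mid x_J)$ contains two points $t_1\ne t_2$. Put $\xi_i=\zeta+\gamma t_i+\beta_{-j}^\top x_{-j}$, and define $\xi_i'$ likewise.

The likelihood ratio between two values of $x_j$ does not involve $Q_0$ and is continuous in $t$. Evaluating it at $t_1$ and $t_2$ gives

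$$
\frac{1+e^{\xi_1+\beta_jx_j}}{1+e^{\xi_2+\beta_jx_j}}
=A\,\frac{1+e^{\xi_1'+\beta_j'x_j}}{1+e^{\xi_2'+\beta_j'x_j}}
$$

for almost every $x_j$, where $A>0$ does not depend on $x_j$. Both sides are meromorphic, so they agree on $\mathbb C$.

The zeros on the left have real part $-\xi_1/\beta_j$ and spacing inversely proportional to $|\beta_j|$. The poles have real part $-\xi_2/\beta_j$. Hence $|\beta_j'|=|\beta_j|$ and $\xi_i/\beta_j=\xi_i'/\beta_j'$ for $i=1,2$. Subtracting gives $\gamma/\beta_j=\gamma'/\beta_j'$, and since $\gamma'\ge0$ we get $\beta_j=\beta_j'$ and $\gamma=\gamma'$. The affine functions $\zeta+\beta_{-j}^\top x_{-j}$ and $\zeta'+\beta_{-j}'^\top x_{-j}$ then agree on a set of positive measure, so they coincide. ∎

**Lemma S1.** *If $\|\vartheta\|\le2R$, then $c\|\vartheta-\vartheta_0\|^2\le\mathcal E(\vartheta)\le C\|\vartheta-\vartheta_0\|^2$.*

*Proof.* By the Cauchy–Schwarz inequality,

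$$
\mathbb E\operatorname{Var}(S\mid X)\ge\mathbb E\{\Delta^2\dot\pi(\omega+\beta_0^\top X)\}\ge4\kappa^2 .
$$

So $\mathbb E(h^\top\vec W)^2$ is at least $c$ times the squared coefficient of $S$ in $h$. Together with (A1) and the triangle inequality, this gives $\mathbb E(h^\top\vec W)^2\ge c\|h\|^2$. Also $\mathbb E(h^\top\vec W)^4\le C\|h\|^4$.

With $h=\vartheta-\vartheta_0$ and $\vartheta_t=\vartheta_0+th$,

$$
\mathcal E(\vartheta)=\int_0^1(1-t)\,\mathbb E\{\dot\pi(\vartheta_t^\top\vec W)(h^\top\vec W)^2\}\,dt .
$$

The upper bound follows. For the lower bound, the event $|\vartheta_t^\top\vec W|>B$ contributes at most $C\|h\|^2/B$ to $\mathbb E(h^\top\vec W)^2$. Take $B$ to be a large constant, and use $\dot\pi\ge e^{-B}/4$ off that event. ∎

### S2 Two Estimation Lemmas and the Proof of Theorem 2

**Lemma S2.** *For all $t\ge0$, $\Pr\{\|\widehat\alpha-\alpha^*\|^2>C(D+t)/N\}\le4e^{-t}$. Hence $\mathbb E\|\widehat\alpha-\alpha^*\|^2\le CD/N$.*

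*Proof.* Both vectors are bounded, so we may assume that $(D+t)/N$ is below a small constant. The vector $h=\widehat\alpha-\alpha^*$ is $4s$-sparse and satisfies

$$
\sum_i(h^\top X_i)^2\le2\sum_ih^\top X_i\,(S_i-X_i^\top\alpha^*).
$$

For a fixed unit vector $h$, the summands are sub-exponential with norm at most $C$. Their means are at least $1/R$ on the left and zero on the right.

Apply Bernstein's inequality on $1/4$-nets of the unit spheres of the coordinate subspaces of dimension $\min(4s,p)$. These nets have at most $e^{CD}$ points in total. With probability at least $1-4e^{-t}$, both averages are within $C\sqrt{(D+t)/N}$ of their means, uniformly over $4s$-sparse unit vectors. The claim follows. ∎

**Lemma S3.** *Let $\mathcal C$ be a fixed closed set, let $\bar\beta\in\mathcal C$, and put*

$$
H=1+\Big\{\mathbb E\sup_{b\in\mathcal C\setminus\{\bar\beta\}}\frac{|(b-\bar\beta)^\top X|}{\|b-\bar\beta\|}\Big\}^2 ,
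$$

*where an empty supremum is zero. Then $\mathbb E\|\widehat\vartheta(\mathcal C)-\vartheta_0\|^2\le C(\|\bar\beta-\beta_0\|^2+H/n)$. If $\mathcal C$ is contained in a union of $K$ subspaces of dimension at most $h$, then $H\le C(h+1+\log K)$.*

*Proof.* We may assume $\|\bar\beta-\beta_0\|\le R/4$, since otherwise the bound is trivial. Then $\bar\vartheta=(\zeta_0,\gamma_0,\bar\beta^\top)^\top$ is feasible.

Let $Z(t)$ be the supremum, over feasible $\vartheta$ with $\|\vartheta-\bar\vartheta\|\le t$, of the absolute difference between the empirical and population means of $\ell(Y,\vartheta^\top\vec W)-\ell(Y,\bar\vartheta^\top\vec W)$. The loss is 1-Lipschitz. With independent random signs $\sigma_i$, symmetrization and contraction (Ledoux and Talagrand, 1991, Theorem 4.12) give

$$
\mathbb EZ(t)^4\le C\,\mathbb E\sup_\vartheta\Big|\frac1n\sum_i\sigma_i(\vartheta-\bar\vartheta)^\top\vec W_i\Big|^4\le Ct^4(H/n)^2 .
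$$

The last step uses $n^{-1/2}\sum_i\sigma_iX_i\sim N(0,\Sigma)$, Gaussian concentration and $|S_i|\le1$.

Let $t\ge C\|\bar\beta-\beta_0\|$. If $t<\|\widehat\vartheta-\bar\vartheta\|\le2t$, then Lemma S1 gives $Z(2t)\ge\mathcal E(\widehat\vartheta)-\mathcal E(\bar\vartheta)\ge ct^2$. Markov's inequality and a sum over dyadic shells yield

$$
\Pr(\|\widehat\vartheta-\bar\vartheta\|>t)\le C(H/n)^2t^{-4}.
$$

Integrating this tail proves the first claim.

For the second claim, $b-\bar\beta$ lies in one of $K$ subspaces of dimension at most $h+1$. The projection of $X$ on each has expected norm at most $C\sqrt{h+1}$. Gaussian concentration and a union bound finish the proof. ∎

By Proposition 1, the distance from $\beta_0$ to $\mathcal C_0$ is at most $\|\widehat\alpha-\alpha^*\|/\kappa_*$. Conditioning on $\widehat\alpha$ and applying the two lemmas gives

$$
\mathbb E\|\widehat\vartheta(\mathcal C_0)-\vartheta_0\|^2\le C(D/N+d/n). \tag{4}
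$$

**Proof of Theorem 2.** We may assume that $n$ exceeds a large constant. Condition on $\widetilde\alpha$, and choose a grid point $\rho$ within $1/n$ of $1/\kappa$. Shrink $(\beta_0-\rho\widetilde\alpha)_J$ by a scalar until its $\ell_1$ norm first reaches a grid point $t$, and call the result $\bar\delta$. Then $\bar\beta=\rho\widetilde\alpha+\bar\delta$ satisfies

$$
\|\bar\beta-\beta_0\|\le C(\|\widetilde\alpha-\alpha^*\|+1/n).
$$

If $\|b-\rho\widetilde\alpha\|_1\le t$, then $h=b-\bar\beta$ satisfies $\|h_{J^c}\|_1\le\|h_J\|_1$, and so $\|h\|_1\le2\sqrt k\|h\|$. Splitting off the $k$ largest entries of $X$ gives

$$
|h^\top X|\le3\|h\|\max_{|T|=k}\|X_T\|.
$$

Hence $H\le Cd$, and Lemma S3 bounds the risk of this fit by $C(\|\widetilde\alpha-\alpha^*\|^2+d/n)$.

The second step chooses among at most $(n^2p+1)^2$ slopes. By Lemma S3 it multiplies the risk by at most a constant and adds $C\log(np)/n$. Since $\log p\le d$, the stated bound follows. If $dL\le n\le p$, then $\log n\le d$ and $r\asymp D/N+d/n$, so optimality follows from Lemma S2 and Theorem 1. ∎

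### S3 Proof of Proposition 3

Throughout this section, $\epsilon\le\epsilon_*$, where $\epsilon_*$ is a sufficiently small constant. Put

$$
c_2=\frac{\kappa_*^2}{2R},\qquad c_1=\frac{c_2}2,\qquad \bar\eta=e^{-c_2/\epsilon^2}.
$$

We have $N\ge d$, $d/N\le Ce^{-L}$ and $\epsilon^{-2}\le L$. Consequently

$$
\sqrt\eta\le C\bar\eta,\qquad M\bar\eta\le2e^{-c_1/\epsilon^2}. \tag{5}
$$

For each retained $P$, fix a leak set $J$ satisfying (A3) and (A4). Write $\beta,\kappa,\Sigma,\Delta,\omega,m$ for its other components, with primes for those of $P'$. We abbreviate $P(X\in A)$ to $P(A)$. Define

$$
b=\beta_J+\widehat\alpha_{J^c}/\kappa\in U_J,\qquad
\nu(A)=\mathbb E_P\{\Delta(X_J)\,e^{-|b^\top X|}\,1_A(X)\}.
$$

By (2) and Proposition 1,

$$
\|b-\beta\|\le\epsilon/\kappa_*,\qquad P\{|(b-\beta)^\top X|>1\}\le2\bar\eta. \tag{6}
$$

Clearly $\nu(A)\le P(A)$. The argument used to bound $\kappa$ also gives $\nu(\mathbb R^p)\ge\nu_0$ for a constant $\nu_0>0$.

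**Grouping the retained laws.** Each retained law has $\|\widehat\alpha_{J^c}\|\ge a:=\kappa_*/(2R)$, while $\|\widehat\alpha\|\le R$. Put $K_0=\lceil2R^2/a^2\rceil$ and $a_1=R^2/K_0^2\le a^2$. Call $P$ and $P'$ *linked* if

$$
\|\widehat\alpha_{(J\cup J')^c}\|^2\ge a_1 .
$$

Every retained law is linked to itself. If $K_0$ retained laws were pairwise unlinked, Bonferroni's inequality for the weights $\widehat\alpha_j^2$ would give $R^2\ge K_0a^2-\binom{K_0}2a_1>R^2$, which is impossible. A maximal pairwise unlinked family therefore has fewer than $K_0$ members, and every retained law is linked to one of them. It suffices to cover the slopes of the laws linked to one fixed $P$.

**Lemma S4.** *There is a constant $t_0>0$ with the following property. Let $P$ and $P'$ be retained and linked, and let $T\supset J\cup J'$ with $|T|\le(M+1)k$. Let $A$ be an intersection of at most $M$ half-spaces with normals in $U_T$. If $A\subset\{x:b'^\top x>t_0\}$, then*

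$$
\nu(A)\le\tfrac14\nu_0P(A)+C\bar\eta .
$$

*Proof.* Write $U=U_T$, let $\Pi$ be the orthogonal projection onto $U$, and let $\Sigma_U$ be $\Pi\Sigma\Pi$ regarded as an operator on $U$.

*Step 1: a shift that avoids the leaks.* Put

$$
u=\widehat\alpha_{(J\cup J')^c}\in U,\qquad v=\Sigma_U^{-1}u,\qquad z=\Sigma v .
$$

These vectors have norm at most $C$, and $\Pi z=u$. It follows that $z_J=0$, that $A+z=A+u$, and that $b^\top z=b^\top u=\|u\|^2/\kappa\ge4a_1$. By (6), $2a_1\le\beta^\top z\le C$. Formula (1) now gives

$$
c\,\Delta(x_J)e^{-|\beta^\top x|}\le m(x+z)-m(x)\le Ce^{-|\beta^\top x|}. \tag{7}
$$

Define $v'$ and $z'$ from $\Sigma'$ and the same $u$. Then (7) also holds for the primed quantities.

*Step 2: the effect of the shift is observable.* Let $\Lambda(x)=\exp(v^\top x-v^\top u/2)$, and define $\Lambda'$ from $v'$. A Gaussian change of variables gives

$$
\mathbb E_P\{m(X+z)1_A(X)\}=\mathbb E_P\{S\,1_{A+u}(X)\Lambda(X)\},
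$$

and likewise under $P'$.

For each $y>0$, the set $(A+u)\cap\{\Lambda>y\}$ belongs to $\mathcal A$. Under either law, $\Lambda$ has second moment at most $C$. Writing $\Lambda=\int_0^\infty1\{\Lambda>y\}\,dy$ and using (2), we obtain

$$
|(\mathbb E_P-\mathbb E_{P'})(S\,1_{A+u}\Lambda)|\le\int_0^\infty\min(2\eta,C/y^2)\,dy\le C\sqrt\eta .
$$

Next apply (2) with $j=0$ to $\{x:w^\top x>1\}$, where $w\in U$ is a unit vector. The probability of this set is a function of the variance of $w^\top X$ whose derivative is bounded below on $[1/R,R]$. Hence $|w^\top(\Sigma-\Sigma')w|\le C\eta$, so $\|\Sigma_U-\Sigma_U'\|_{\rm op}\le C\eta$. This gives $\|v-v'\|\le C\eta$ and $\mathbb E_{P'}|\Lambda-\Lambda'|\le C\eta$.

Combining these bounds with (2) for the set $A$, and then with (5), yields

$$
\mathbb E_P[\{m(X+z)-m(X)\}1_A]\le\mathbb E_{P'}[\{m'(X+z')-m'(X)\}1_A]+C\bar\eta .
$$

*Step 3: comparison.* By (6) and (7), the left side is at least $c\{\nu(A)-2\bar\eta\}$. The expectation on the right is at most $Ce^{-t_0}P'(A)+C\bar\eta$. Finally, $P'(A)\le P(A)+2\eta$. None of these constants depends on $t_0$, so a sufficiently large constant $t_0$ gives the result. ∎

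**Proof of (a).** Let $P'$ be linked to $P$. Write $b'=f+g$, where $f\in U_J$ and $g$ is orthogonal to $U_J$ in the inner product defined by $\Sigma$. Both vectors lie in $U_{J\cup J'}$ and have norm at most $C$. Under $P$, the variable $g^\top X$ is independent of $(X_J,b^\top X,f^\top X)$.

Choose a constant $t_1>0$ such that $P(f^\top X<-t_1)\le\nu_0/2$. Set

$$
A=\{f^\top x\ge-t_1\}\cap\{g^\top x>t_0+t_1\},\qquad q=P(g^\top X>t_0+t_1).
$$

Independence gives $\nu(A)\ge q\nu_0/2$ and $P(A)\le q$. Since $M\ge2$, Lemma S4 applies and shows that $q\le C\bar\eta$.

If $g\ne0$, the Gaussian tail satisfies $q\ge c\exp(-C/\|g\|^2)$. Therefore $\|g\|\le C\epsilon$. By (6), $\beta'$ is within $C\epsilon$ of $U_J$, which has dimension at most $k+1$. ∎

**Proof of (b).** Take any $M$ laws $P_1,\dots,P_M$ linked to $P$, with associated vectors $b_1,\dots,b_M$. Let $T$ be the union of their leak sets and $J$. The sets

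$$
A_i=\{b_i^\top x>t_0\}\cap\bigcap_{l<i}\{b_l^\top x\le t_0\},\qquad i=1,\dots,M,
$$

partition $\{x:\max_ib_i^\top x>t_0\}$. Applying Lemma S4 to each of them gives

$$
\nu_0\le\nu(\mathbb R^p)\le P\big(\max_ib_i^\top X\le t_0\big)+\tfrac14\nu_0+CM\bar\eta .
$$

By (5), the last term is at most $\nu_0/4$. So the maximum is at most $t_0$ with probability at least $\nu_0/2$. Since $\|b_i\|\le C$, Gaussian concentration gives

$$
\mathbb E_P\max_ib_i^\top X\le C .
$$

By Sudakov minoration, two of the $b_i$ are within $C/\sqrt{\log M}$ of each other.

Hence, among the vectors $b'$ of laws linked to $P$, a maximal subset with mutual distances greater than $C/\sqrt{\log M}$ has fewer than $M$ points. This subset is a net at that radius. Since $\epsilon\le C/\sqrt{\log M}$, the claim follows from (6). ∎

### S4 Upper Bound in Theorem 1

The estimator is bounded, so its risk is at most $C$. If $d/n\le1/L$, then (4) gives the result. Suppose that $d/n>1/L$. If $\epsilon>\epsilon_*$, then $r\ge c$ and there is nothing to prove. We may therefore assume $\epsilon\le\epsilon_*$.

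We first show that the true law is retained with probability at least $1-C/L$. Take $C_1$ larger than the constant in Lemma S2 and apply that lemma with $t=N/L$. The first condition in (2) then fails with probability at most $4e^{-N/L}\le C/L$.

For the second condition, fix $\widehat\alpha$ and let $h=\min\{p,(M+1)k\}$. For a fixed $T$ of size $h$, the relevant intersections of half-spaces have VC dimension at most $ChM\log(M+1)$ (Blumer et al., 1989). There are at most $e^{CMd}$ such sets $T$. By Sauer's lemma, $\mathcal A$ has VC dimension at most $CM^3d$.

Write $S=\int_0^11\{S>t\}\,dt$ and apply the VC bound and Markov's inequality. Since $M\le2e^{c_1L}$ and $c_1\le1/12$, the second condition fails with probability at most

$$
CM^{3/2}(d/N)^{1/4}\le Ce^{-L/8}\le C/L .
$$

Now condition on the unlabeled data, and apply Proposition 3 and Lemma S3 on the event that the true law is retained. The complementary event contributes at most $C/L\le C\epsilon^2$ to the risk. Thus

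$$
\mathbb E\|\widehat\vartheta(\mathcal C_1)-\vartheta_0\|^2\le C\Big(\epsilon^2+\frac kn\Big),
$$

$$
\mathbb E\|\widehat\vartheta(\mathcal C_2)-\vartheta_0\|^2\le C\Big(\epsilon^2+\frac1{\log M}+\frac{\log M}n\Big)\le C\Big(\epsilon^2+\frac1{\sqrt n}\Big).
$$

The estimator uses the smaller of these bounds, which is at most $Cr$.

For measurability, the screening may be restricted to a countable subclass of $\mathcal P$ that is dense in $(\Sigma,\beta,m)$, with the $L^1(\phi)$ norm on $m$. The inequalities in (2) are strict, so $\beta_0$ lies in the closure of the resulting $\mathcal B$ whenever the true law satisfies (2). ∎

### S5 Lower Bound in Theorem 1

We use two further standard facts (Birgé, 2005; Massart, 2007).

- *Testing.* Suppose $K\ge2$ laws have pairwise Kullback–Leibler (KL) divergences at most $\frac12\log K$. Then every test among them has error probability at least $1/7$ under one of them.
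- *Packing.* For $1\le h\le q$, there are $K\ge2$ unit vectors in $\mathbb R^q$ that are $h$-sparse, have mutual distances at least $c$, and satisfy $\log K\ge ch\log(eq/h)$.

Take $X\sim N(0,I)$. We bound the risk for the loss $\min(1,\|\widehat\vartheta-\vartheta_0\|^2)$.

**A family of surrogates.** For $|\theta|\le\log3$, put

$$
f_\theta=\frac{3e^\theta-1}8,\qquad \Delta_\theta=\frac{5-3\cosh\theta}4=1-f_\theta-f_{-\theta}.
$$

A patient of *type* $\theta$ with features $x$ has

$$
Y\sim\operatorname{Bernoulli}\{\pi(\theta+\beta^\top x)\},\qquad S\mid Y\sim\operatorname{Bernoulli}(f_\theta+\Delta_\theta Y).
$$

Direct calculation gives $f_\theta+\Delta_\theta=3e^{-\theta}f_\theta$ and $1-f_\theta-\Delta_\theta=e^{-\theta}(1-f_\theta)/3$. So for every type,

$$
\Pr(Y=1\mid W)=\pi\{(2S-1)\log3+\beta^\top X\}. \tag{8}
$$

Type $\log3$ has $S=1$, and type $-\log3$ has $S=0$. If the type is a function of $X_J$, then (A3) holds with $\Delta=\Delta_\theta$. The next lemma allows random types as well.

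**Lemma S5.** *Let $1\le|J|\le k$, and let $\beta$ satisfy the conditions on $\beta_0$ in (A2) and (A4). Let $\bar P$ be the law obtained by drawing each patient's type from a Markov kernel given $X_J$, and suppose that $\mathbb E\Delta_\theta\ge1/8$. Then the worst-case risk of any estimator over $\mathcal P$ is at least its risk under $\bar P$.*

*Proof.* Represent the kernel as $\theta=F(X_J,V)$, with $V$ uniform on $[0,1]$. Fix $j\in J$ and divide the range of $X_j$ into $B$ intervals of equal probability. Draw independent uniform variables $V_1,\dots,V_B$, and assign type $F(x_J,V_i)$ when $x_j$ is in the $i$th interval. Each realization defines a law that satisfies (A1)–(A3), with the coefficients in (8).

The value of $\mathbb E\Delta(X_J)$ under this law is a sum of $B$ independent terms in $[0,1/B]$, with total mean at least $1/8$. So the law belongs to $\mathcal P$ with probability tending to one as $B\to\infty$.

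With probability at least $1-(n+N)^2/B$, all patients fall in different intervals. On that event their types are conditionally independent draws from the kernel. Hence the mixture law of the data converges in total variation to its law under $\bar P$. The loss is bounded, and the lemma follows. ∎

**Exact imitation.** Let $\beta=e_1+\delta$, where $\|\delta\|=\tau\le1/2$ and $\delta$ is supported on $J\subset\{2,\dots,p\}$. Let $G$ be a set determined by $x_J$ on which $|\delta^\top x|\le1/2$, with $\Pr(X\in G)\ge1/2$.

For $x\in G$, put $\theta=-\delta^\top x$ and assign the types $\theta$, $\log3$ and $-\log3$ with respective probabilities

$$
\frac1{4\Delta_\theta},\qquad \frac38-\frac{f_\theta}{4\Delta_\theta},\qquad \frac38-\frac{f_{-\theta}}{4\Delta_\theta}.
$$

These sum to one. They are nonnegative because $f_\theta/\Delta_\theta=e^\theta/(3-e^\theta)\le3/2$ for $|\theta|\le1/2$. For $x\notin G$, assign the types $\pm\log3$ with equal probability.

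The resulting law $\bar P_\delta$ has $\mathbb E\Delta_\theta=\Pr(X\in G)/4\ge1/8$, so Lemma S5 applies. Since $\theta+\beta^\top x=x_1$,

$$
\bar P_\delta(S=1\mid X=x)=
\begin{cases}
3/8+\pi(x_1)/4,&x\in G,\\
1/2,&x\notin G.
\end{cases} \tag{9}
$$

The unlabeled data thus depend on $\delta$ only through $G$.

Consider two such laws with the same $\tau$ and with sets $G$ and $G'$. By (9), their KL divergence for $W$ is at most $\Pr(X\in G\triangle G')$. By (8), each label adds at most $\|\delta-\delta'\|^2/8\le\tau^2/2$. For the whole sample,

$$
\mathrm{KL}\le2N\Pr(X\in G\triangle G')+n\tau^2/2. \tag{10}
$$

We now treat the three terms of $r$. In each case, $\delta$ ranges over $\tau$ times a packing, and $c_3$ is a sufficiently small constant. The testing inequality then gives a lower bound of $c\tau^2$.

*The third term.* Let $h=\min(k,\lfloor\sqrt n\rfloor)$ and $J=\{2,\dots,h+1\}$. Use a packing in these $h$ coordinates, with $\log K\ge ch$, and take $\tau^2=c_3h/n\le c_3/h$. For every $\delta$, use the same set

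$$
G=\{x:\|x_J\|^2\le2h\}.
$$

It has probability at least $1/2$, and $|\delta^\top x|\le\sqrt{2c_3}\le1/2$ on it. By (10), $\mathrm{KL}\le c_3h/2\le\frac12\log K$. Hence $\mathfrak R\ge c\min(k/n,n^{-1/2})$.

*The second term.* Use a $k$-sparse packing in coordinates $2,\dots,p$, with $\log K\ge cd$. The vectors $\beta$ are $s$-sparse because $k<s$. Take $\tau^2=c_3\min(d/n,1/L)$ and $G=\{x:|\delta^\top x|\le1/2\}$. Since $L\ge1$ and $e^{-L}\le d/N$,

$$
\Pr(X\notin G)\le2e^{-L/(8c_3)}\le2e^{1-1/(8c_3)}\,d/N .
$$

For small $c_3$, the first inequality gives $\Pr(X\in G)\ge1/2$, and (10) gives $\mathrm{KL}\le\frac12\log K$. Hence $\mathfrak R\ge c\min(d/n,1/L)$.

*The first term.* Give every patient type zero. These laws belong to $\mathcal P$ with $J=\emptyset$, and $\Pr(S=1\mid X)=1/4+\pi(\beta^\top X)/2$. Use an $(s-1)$-sparse packing in coordinates $2,\dots,p$, with $\log K\ge cD$. The KL divergence for the whole sample is at most $CN\tau^2$. Taking $\tau^2=c_3\min(1,D/N)$ gives $\mathfrak R\ge c\min(1,D/N)$.

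The largest of the three bounds is at least $c\min(1,r)$. All the constructions satisfy the restrictions in the last sentence of Theorem 1. ∎

### S6 Proof of Theorem 3

Let $J=\{p\}$ and $\beta=e_1+\delta$, where $\delta$ is $(s-1)$-sparse, $\delta_p=0$ and $\|\delta\|=\tau\le1/2$. Put $q(x)=1/4+\pi(\beta^\top x)/2$. This function does not depend on $x_p$, takes values in $[1/4,3/4]$, and has mean $1/2$ under $\phi$.

Divide the range of $x_p$ into $B$ intervals of equal standard normal probability. Independently for each interval, choose the type and the feature density on it as follows.

| Probability | Type | Density of $X$ | $\Pr(S=1\mid X=x)$ |
|---|---|---|---|
| $1/2$ | $0$ | $\phi$ | $q(x)$ |
| $1/4$ | $\log3$ | $2(1-q)\phi$ | $1$ |
| $1/4$ | $-\log3$ | $2q\phi$ | $0$ |

Every realization is a probability law under which $X_p$ is standard normal and the density of $X$ lies between $\phi/2$ and $3\phi/2$. It satisfies (A2) and (A3). It also satisfies (A4) with probability tending to one, because $\mathbb E\Delta(X_J)\to1/4$ in probability as $B\to\infty$.

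Averaging over the three choices, the joint density of $(S,X)$ at $S=1$ is

$$
\tfrac12q\phi+\tfrac14\cdot2(1-q)\phi=\tfrac12\phi ,
$$

and the same value is obtained at $S=0$. As in Lemma S5, all patients fall in different intervals with probability tending to one. The mixture law of the data therefore converges in total variation to independent sampling from a law in which $X\sim N(0,I)$, $S$ is an independent fair coin, and $Y$ follows (8).

In this limit the unlabeled data do not depend on $\delta$, and the pairwise KL divergences are at most $n\tau^2/2$. An $(s-1)$-sparse packing in the first $p-1$ coordinates has $\log K\ge cD$. Taking $\tau^2=c_3\min(1,D/n)$ and applying the testing inequality proves the theorem. ∎
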